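# How Much Side Information Does a k-Edge-Connected Graph Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of binary vertex labels from edge parities flipped with probability $p$ and vertex measurements flipped with probability $1/2-\epsilon$. Foster, Reichman and Sridharan (2017) obtained error $O(p\log(1/p)/\epsilon^2)$ per vertex on every connected graph, and faster rates on graphs with well-connected tree decompositions. We determine how far connectivity alone can improve these guarantees. For each $k$ we find the worst-case error over large $k$-edge-connected graphs, up to a factor depending only on $k$.

On trees the logarithm can be reduced to $\log(2+\epsilon^2/p)$ and no further. For $k\ge2$ the error has order
$$\min\Big\{1,\ \frac{p^{\lceil k/4\rceil}}{\epsilon^2},\ \frac{p^{\lceil k/2\rceil}}{\epsilon^4}+\mathbf 1\{k\text{ odd}\}\,\frac{p^{\lceil k/2\rceil}\log(1/p)}{\epsilon^2}\Big\}.$$
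Vanishing error is therefore guaranteed exactly when $\epsilon^2\gg p^{\lceil k/4\rceil}$. This threshold improves only at every fourth value of $k$. The lower bounds come from explicit graphs of bounded degree and bounded treewidth. The matching upper bounds come from a decomposition of cuts and hold without any degree assumption.

## 1 Introduction

Pairwise measurements on a sparse graph are informative over short distances, but their errors accumulate over long ones. Weak measurements of individual vertices can correct this drift. We ask how weak they may be, in the following model of Globerson et al. (2015).

> **Model 1.** A known simple graph $G=(V,E)$ on $n$ vertices carries hidden labels $Y\in\{\pm1\}^V$. For each edge $uv$ we observe $X_{uv}$, which is $Y_uY_v$ flipped with probability $p$. For each vertex $v$ we observe $Z_v$, which is $Y_v$ flipped with probability $1/2-\epsilon$. All flips are independent. The task is to estimate $Y$ with small Hamming error.

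Foster, Reichman and Sridharan (2017), henceforth FRS, showed that side information makes every connected graph tractable. A spanning tree suffices for error $O(p\log(1/p)/\epsilon^2)$ per vertex. Their main theorem improves this to $\widetilde O(p^{\lceil\Delta/2\rceil}/\epsilon^2)$ when a subgraph has a suitable tree decomposition whose constant-sized components have local cuts of size at least $\Delta$. Their lower bounds match the power of $p$ on many graphs, but contain no logarithm and do not grow as $\epsilon\to0$.

Two improvements suggest themselves. One could try to remove the logarithm. One could also try to dispense with the decomposition and let $\Delta$ be the edge connectivity, as the spanning tree argument does for $\Delta=1$. We show that both are impossible, and we find the best bounds that do hold.

**Challenges and Results.** Theorem 1 gives the exact order of the worst-case error on trees. Theorem 2 does the same for $k$-edge-connected graphs, for every $k\ge2$. They have three consequences.

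- *The logarithm depends on the parity of $k$.* For constant $\epsilon$ the worst-case error has order $p^{k/2}$ when $k$ is even, and $p^{(k+1)/2}\log(1/p)$ when $k$ is odd.
- *Local connectivity cannot be replaced by edge connectivity.* For $k\ge3$, the rate $p^{\lceil k/2\rceil}$ comes with a factor $\epsilon^{-4}$ in place of $\epsilon^{-2}$.
- *The threshold is $\epsilon^2\asymp p^{\lceil k/4\rceil}$.* Some 4-edge-connected graphs need as much side information as a path, while every 5-edge-connected graph can tolerate an $\epsilon^2$ smaller by a factor of order $p$.

The main difficulty is showing that our examples are the worst ones. A union bound over cuts gives the wrong threshold when $k\equiv1,2\pmod 4$. For $k=6$ it needs $\epsilon^2\gg p^{3/2}$, whereas the truth is $\epsilon^2\gg p^2$. To close this gap we show that most cuts contain several members of a sparse family of edge sets, and take the union bound over that family. Appendix A compares the results with earlier work.

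### 1.1 Preliminaries

We take $Y$ uniform, which by symmetry gives the minimax risk. Let $\mathrm{err}(G)$ be the least expected Hamming error of any estimator, divided by $n$. Define
$$R_k(p,\epsilon)=\lim_{n\to\infty}\ \sup\{\mathrm{err}(G): G\text{ is $k$-edge-connected with at least $n$ vertices}\}.$$

For $S\subseteq V$, let $\delta(S)$ be the set of edges leaving $S$ and $E(S)$ the set of edges inside it. A *cut* is an edge set of the form $\delta(S)$, possibly empty. The cuts form a vector space under symmetric difference $\triangle$. A vertex set is *connected* if it induces a connected subgraph. Throughout,
$$m=\lceil k/2\rceil,\qquad a=\lceil m/2\rceil=\lceil k/4\rceil,\qquad \theta=\sqrt{1-4\epsilon^2}\le e^{-2\epsilon^2}.$$

**Parameter range.** We fix $k$ and assume $0<\epsilon\le1/4$ and $0<p\le p_0(k)$, for a sufficiently small $p_0(k)$. No relation between $p$ and $\epsilon$ is assumed. The positive constants $c,C$, and those hidden by $\asymp$, depend only on $k$ and may change between occurrences.

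## 2 The Optimal Rate for Trees

We begin with a standard way of turning a graph into a line (see Herbster et al., 2008).

**Lemma 1.** *The vertices of a connected graph can be ordered so that every set $S$ separates at most $2|\delta(S)|$ consecutive pairs. In particular, $S$ is a union of at most $|\delta(S)|+1$ intervals.*

**Proof.** Order the vertices by first visit in a depth-first walk around a spanning tree. The walk uses each edge at most twice, and it crosses $\delta(S)$ between any separated consecutive pair. ∎

**Theorem 1 (Trees).**
$$R_1(p,\epsilon)\asymp\min\Big\{1,\ \frac p{\epsilon^2}\log\Big(2+\frac{\epsilon^2}p\Big)\Big\}.$$
*The upper bound is attained in linear time. The lower bound holds on trees of maximum degree three.*

For the upper bound, choose a labeling $\widetilde Y$ that agrees with $X$ on a spanning tree. Apply Lemma 1 to this tree and split the order into blocks of $s$ vertices. On each block output $\widetilde Y$ or $-\widetilde Y$, whichever agrees better with $Z$.

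The product $Y_v\widetilde Y_v$ changes only across flipped tree edges, so in expectation it is nonconstant on at most $2pn$ blocks. By Hoeffding's inequality, every other full block receives the wrong sign with probability at most $e^{-2\epsilon^2s}$. The expected Hamming error is thus at most $2psn+ne^{-2\epsilon^2s}+s$. Taking $s=\lceil\epsilon^{-2}\log(2+\epsilon^2/p)\rceil$ gives the bound. The lower bound follows from the examples in Section 4.

## 3 The Optimal Rate for General Graphs

**Theorem 2 (Main Theorem).** *For every $k\ge2$,*
$$R_k(p,\epsilon)\asymp\min\Big\{1,\ \frac{p^a}{\epsilon^2},\ \frac{p^m}{\epsilon^4}+\mathbf 1\{k\text{ odd}\}\,\frac{p^m\log(1/p)}{\epsilon^2}\Big\}.\tag{1}$$
*The lower bound holds on graphs of maximum degree at most $k+3$ and treewidth $O(k)$.*

If $k\equiv0,3\pmod4$, then $m=2a$ and the error falls like $(p^a/\epsilon^2)^2$ as soon as $\epsilon^2$ passes $p^a$. If $k\equiv1,2\pmod4$, then $m=2a-1$ and there is an additional regime $p^a\le\epsilon^2\le p^{a-1}$, in which the error has order $p^a/\epsilon^2$.

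**Corollary 1.** *Fix $k\ge1$ and let $p\to0$ with $\epsilon=\epsilon(p)$. Then $R_k\to0$ if and only if $\epsilon^2/p^{\lceil k/4\rceil}\to\infty$. If this ratio tends to zero, then $R_k\to1/2$.*

### 3.1 Upper Bound: Links and Containers

Our estimator $Y'$ is a sample from the posterior distribution of $Y$. The pair $(Y,Y')$ is exchangeable given $(X,Z)$. Let $W=\{v:Y_v\ne Y'_v\}$. For $v\in W$, let $S_v$ be the component of $v$ in the subgraph induced by $W$.

**Lemma 2 (Error Probability for One Component).** *If $S\ni v$ is connected and $|\delta(S)|=b$, then*
$$\Pr(S_v=S)\le\min\big\{(2\sqrt p)^b\,\theta^{|S|},\ 2^bp^{\lceil b/2\rceil}\big\}.$$

Say that an edge set $F$ *corrupts* a nonempty edge set $D$ if $|F\cap D|\ge|D|/2$. The next proposition is the structural fact behind the exponent $a$. We call the edge sets it provides *links*. Put $b_0=80a$.

**Proposition 1 (Links).** *Let $k\ge2$. Every $k$-edge-connected multigraph on $N\ge2$ vertices has two families $\mathcal L_1,\mathcal L_2$ of links with the following properties.*

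1. *If $F$ contains each edge independently with probability $p$, the expected number of corrupted links in either family is at most $CNp^a$.*
2. *All but $CN$ of the cuts of size at most $b_0$ contain two disjoint links of $\mathcal L_1$.*
3. *For each $b\ge1$, all but $(e^2p^{-9/20})^be^{CNp^a}$ of the cuts of size $b$ contain at least $b/(20a)$ pairwise disjoint links of $\mathcal L_2$.*

These bounds grow with $N$, so we apply them inside small sets that cover the possible components. Fix $v$, and let $\mathcal S_b$ be the family of connected sets $S\ni v$ with $|\delta(S)|\le b$.

**Lemma 3 (Containers).** *For every connected graph, $b\ge1$ and $\rho>0$, there are weights $\psi(U)\ge0$, indexed by $U\in\mathcal S_b$, such that*
$$\sum_{U\supseteq S}\psi(U)\ge e^{-\rho|S|}\quad\text{for all }S\in\mathcal S_b,\qquad\text{and}\qquad\sum_U\psi(U)\,e^{\rho|U|/2}\le16^b.$$

Containers also give a local form of the cut-counting theorems of Karger and Stein (1996) and Harris and Srinivasan (2016).

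**Proposition 2 (Local Cut Counting).** *In a $k$-edge-connected graph, for $b\ge1$ and $0<\rho\le1$,*
$$\sum_{S\in\mathcal S_b}e^{-\rho|S|}\le(C\rho^{-1/m})^b.$$
*If $k$ is odd and $b=k$, the sum is at most $C/\rho$.*

### 3.2 Main theorem: Proof sketch

Summing Lemma 2 with the help of Proposition 2 gives the third entry of (1). The logarithm comes from cuts of size exactly $k$.

For the second entry, let $F$ and $F'$ be the sets of edges on which $X$ disagrees with $Y$ and with $Y'$. Each has the law of the edge noise, and $\delta(S_v)\subseteq F\triangle F'$. Hence every link inside $\delta(S_v)$ is corrupted by $F$ or by $F'$.

A container of size $\tau$ has a corrupted link with probability $O(\tau p^a)$. If one noise pattern corrupts two disjoint links, we gain this factor twice. If each pattern corrupts one, we gain it once, but symmetry then lets us assume that the side information on $S_v$ does not favor the true labels. That is unlikely when $\tau\gg\epsilon^{-2}$. Summing over dyadic values of $\tau$ gives $O(p^a/\epsilon^2)$. The full proof is in Appendix B.4.

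### 3.3 Lower Bounds: Pairing Labelings

Fix $v$ and reveal some function of $Y$ to the estimator. Let $P(x,y)$ be the resulting conditional law of $(X,Y)$.

A *pairing* with mass $\alpha$, slack $K\ge1$ and width $t$ is a list of triples $(x_i,y_i,y_i')$ with weights $\alpha_i\ge0$ summing to $\alpha$, subject to two conditions:

- The labelings $y_i$ and $y_i'$ differ at $v$, and at no more than $t$ vertices in total.
- Charging $\alpha_i$ to $(x_i,y_i)$ and $K\alpha_i$ to $(x_i,y_i')$, for all $i$, charges no pair $(x,y)$ more than $P(x,y)$.

**Lemma 4.** *Given such a pairing, every estimator errs at $v$ with probability at least $\alpha\big(1-\sqrt{1-\theta^{2t}}\big)$. If $K\ge2e^{22\epsilon^2t}$, it errs with probability at least $\alpha/2$.*

## 4 Lower Bounds for Specific Graphs

### 4.1 Necklaces

Arrange cliques on $k+1$ vertices in a cycle, and join consecutive cliques by matchings of $m$ edges. Since $2m\le k+1$, the matchings can be chosen vertex-disjoint. A nonempty cut either splits a clique or contains two matchings, so the graph is $k$-edge-connected.

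**Example 1 (Necklace).** *A necklace with more than $2\lceil\epsilon^{-2}\rceil$ cliques satisfies*
$$\mathrm{err}(G)\ge c\min\{1,\ p^a/\epsilon^2,\ p^m/\epsilon^4\}.$$
*If $\epsilon^2/p^a\to0$, the error on sufficiently long necklaces tends to $1/2$.*

For $k=4$ and $\epsilon^2=p$ the error is a positive constant. The FRS rate with $\Delta=4$ would be $\widetilde O(p)$. The example can be taken of size polynomial in $1/p$, so factors of $\log n$ cannot absorb the difference.

### 4.2 Combs

Let $k$ be odd. Start with a path, and attach to each of its nodes a *tooth*, which is a path of $2L$ further nodes. For $k=1$ this tree is the comb. For $k\ge3$, replace each node by a clique on $k+1$ vertices and each edge by a matching of $k$ edges. The result is $k$-edge-connected.

**Example 2 (Comb).** *Suppose $\epsilon^2/p\ge e^{100(k+1)}$, and let $L=\big\lfloor\frac{\log(\epsilon^2/p)}{100(k+1)\epsilon^2}\big\rfloor$. Then the comb satisfies*
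$$\mathrm{err}(G)\ge c\,\frac{p^m}{\epsilon^2}\log\frac{\epsilon^2}p.$$

When a bare majority of one matching is flipped, the edges strongly favor the wrong sign for the rest of the tooth. The tooth is too short for its side information to overturn those odds.

Both families have maximum degree at most $k+3$ and treewidth $O(k)$.

## 5 Discussion

Theorems 1 and 2 leave only constant factors between the guarantees that edge connectivity provides and the errors forced by necklaces and combs. Our bounds concern expected error. The lower bounds also exclude better high-probability guarantees as $n\to\infty$.

Two questions remain. For $k\ge2$ our estimator is a posterior sample, and we do not claim that it can be computed efficiently on every graph. It would be interesting to attain (1) in time polynomial in $n$ and $1/\epsilon$. We have also not optimized the dependence on $k$, which would matter when $p$ is fixed and $k$ grows.

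## Appendix A: Further related work

**Recovery on general graphs.** To our knowledge, the best bounds on $R_k$ stated previously are those implied by FRS. These are the spanning tree upper bound and the lower bound $\Omega(p^m)$ from vertices of degree $k$. Heidari et al. (2019) treat categorical labels. Abbe et al. (2014), Chen et al. (2015) and Lee et al. (2021) study exact recovery. Abbe and Boix (2018) and Polyanskiy and Wu (2018) prove impossibility results by comparison with percolation.

**Cut counting and erasures.** For fixed $b$, a $k$-edge-connected graph on $N$ vertices has $O(N^{b/m})$ cuts of size at most $b$. This is due to Karger and Stein (1996) for even $k$ and to Harris and Srinivasan (2016) for odd $k$. See Cong and Xu (2026) for recent work on such counts. One can also bound the effect of flips by that of erasures at a rate of order $\sqrt p$ (Hązła et al., 2021; the sharp form is in arXiv:2612.21208). On the necklace such erasures destroy a matching with probability of order $p^{m/2}$. This comparison therefore cannot reach the threshold $p^a$ when $m$ is odd.

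**Sources of techniques.** Lemma 2 is a posterior version of the flipping argument of Globerson et al. The logarithm in Example 2 has the same origin as the one in filtering a slowly switching Markov chain (Khasminskii and Zeitouni, 1996). The comb places a constant fraction of the vertices near the free end of such a chain. Lemma 3 combines important cuts (Marx, 2006) with the thinning argument of Clarkson and Shor (1989) and Chazelle and Friedman (1990). Lemma 5 below extracts expanders from minimal dense subgraphs in the manner of Komlós and Szemerédi (1996), and counts connected sets as in Fomin and Villanger (2012). Lemma 6 uses the standard comparison between the random-cluster model and percolation (Grimmett, 2006).

## Appendix B: Omitted proofs

### B.1 Proofs of the lemmas from Section 3

**Proof of Lemma 2.** Condition on $Y=y$ and on the observations, and let $\mu$ be the posterior. Write $y^S$ for $y$ with the signs on $S$ reversed. If $S$ is a component of the disagreement between $y$ and $y'$, then $y'=y^S$ on $S$ and on its neighbors. Hence
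$$\mu(y')=\mu(y'^S)\,\mu(y^S)/\mu(y).$$
Summing over such $y'$ bounds the conditional probability of $S_v=S$ by $\min\{1,\mu(y^S)/\mu(y)\}$.

Averaging over the observations gives $\sum\min\{P_y,P_{y^S}\}$, where $P_y$ is the law of $(X,Z)$ given $y$. This is at most $\sum\sqrt{P_yP_{y^S}}\le(2\sqrt p)^b\theta^{|S|}$. It is also at most the same overlap computed from the edges of $\delta(S)$ alone, which is at most $\sum_j\binom bjp^{\max\{j,b-j\}}\le2^bp^{\lceil b/2\rceil}$. ∎

**Proof of Lemma 3.** For $T\subseteq V$, call a connected set $U\ni v$ *$T$-important* if it avoids $T$ and no connected proper superset avoiding $T$ has a boundary of at most the same size. We use the bound on important cuts: for every $T$, at most $4^b$ members of $\mathcal S_b$ are $T$-important (Marx, 2006; Chen et al., 2009; see Cygan et al., 2015, Theorem 8.11). For $T=\emptyset$ the only such set is $V$.

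Let $T$ contain each vertex independently with probability $1-e^{-\rho}$, and set
$$\psi(U)=\Pr(U\text{ is $T$-important}).$$
A set $S\in\mathcal S_b$ avoids $T$ with probability $e^{-\rho|S|}$. In that case any maximal member of $\mathcal S_b$ containing $S$ and avoiding $T$ is important. This proves the first inequality.

Next we show that at most $2b$ vertices of $T$ certify importance. Let $U\ne V$ be $T$-important, with $w=|\delta(U)|\le b$. Every superset of $U$ avoiding $T$ has at least $w$ boundary edges. It has more than $w$ if it contains an outside neighbor of $U$, as one sees by passing to its component containing $U$.

By the max-flow min-cut theorem there are $w$ edge-disjoint paths from $U$ to $T$. Moreover, for each outside neighbor $u\notin T$, this flow has an augmenting path from $U\cup\{u\}$ to $T$. Let $T_0\subseteq T$ consist of the ends of all these paths, together with the neighbors of $U$ that lie in $T$. Since $U$ has at most $w$ outside neighbors, $|T_0|\le2w$.

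Any connected proper superset of $U$ avoiding $T_0$ contains a neighbor $u\notin T$. Its boundary therefore carries a flow of value $w+1$. So $U$ is $T'$-important whenever $T_0\subseteq T'\subseteq T$. For $U=V$ take $T_0=\emptyset$.

Finally, thin $T$ independently to a set $T'$ of density $1-e^{-\rho/2}$. Each vertex of $T$ survives with probability at least $1/2$. Thus
$$\begin{aligned}\Pr(U\text{ is $T'$-important})&=e^{-\rho|U|/2}\Pr\big(U\text{ is $(T'\setminus U)$-important}\big)\\&\ge4^{-b}e^{-\rho|U|/2}\Pr\big(U\text{ is $(T\setminus U)$-important}\big)\\&=4^{-b}e^{\rho|U|/2}\psi(U).\end{aligned}$$
The left side sums to at most $4^b$, which proves the second inequality. ∎

**Proof of Lemma 4.** Let $Q_y$ be the law of $Z$ given $Y=y$. On input $(x_i,z)$ the estimator is wrong at $v$ for one of $y_i,y_i'$. Its error probability is therefore at least
$$\sum_i\alpha_i\sum_z\min\{Q_{y_i}(z),\,KQ_{y_i'}(z)\}.$$
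We have $\sum_z\sqrt{Q_{y_i}Q_{y_i'}}\ge\theta^t$, so the two laws are at total variation distance at most $\sqrt{1-\theta^{2t}}$. This gives the first claim.

Under $Q_{y_i}$, the mean of $Q_{y_i}/Q_{y_i'}$ is at most $\big(1+\frac{16\epsilon^2}{1-4\epsilon^2}\big)^t\le e^{22\epsilon^2t}$. If $K\ge2e^{22\epsilon^2t}$, Markov's inequality shows that each inner sum is at least $1/2$. ∎

### B.2 Proofs from Section 4

**Proof of Example 1.** Fix $v$ and an integer $L\ge1$, and suppose there are more than $2L$ cliques. Reveal all products of two labels in the same clique. Also reveal all labels in cliques at distance at least $L$ from the clique of $v$. The remaining labelings differ on at most $t=2L(k+1)$ vertices.

Let $\alpha$ be the optimal error at $v$ when $Z$ is ignored:
$$\alpha=\sum_x\min\{P(x,Y_v=1),\,P(x,Y_v=-1)\}.$$
Matching equal masses of the two signs, for each $x$, gives a pairing with mass $\alpha$, slack $1$ and width $t$. It remains to estimate $\alpha$.

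Each matching gives $m$ independent votes on the relative sign of two cliques. The vote margins are independent of the signs. Given the margins, the majority in matching $i$ is wrong independently with some probability $\pi_i\le1/2$, where ties are broken by a coin.

Two chains of $L$ matchings join the clique of $v$ to known cliques. The product of the majorities along a chain is a sufficient statistic for that chain, given its margins. It is wrong with probability $r$, where $1-2r=\prod_i(1-2\pi_i)$. The optimal rule follows the more reliable chain, so $\alpha=\mathbb E\min\{r,r'\}$ for independent copies $r,r'$.

Call a matching *close* if its votes split as $a$ against $m-a$. This has probability at least $p^{m-a}/2$. A close matching has $\pi_i=1/2$ if $m$ is even and $\pi_i=p$ if $m$ is odd. In both cases $2\pi_i\ge p^{2a-m}$. If a chain has $J$ close matchings, then
$$r\ge\tfrac12\big(1-\exp(-p^{2a-m}J)\big).$$
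Put $\nu=Lp^{m-a}$. The variable $J$ is binomial with mean at least $\nu/2$, so $J\ge\max\{1,\nu/4\}$ with probability at least $c\min\{1,\nu\}$. Consequently
$$\alpha\ge c\min\{1,\nu\}^2\min\{1,\,p^{2a-m}\max\{1,\nu\}\}\ge c\min\{1,\,Lp^a,\,L^2p^m\}.$$
With $L=\lceil\epsilon^{-2}\rceil$ we have $\theta^{2t}\ge c$, and Lemma 4 gives the first claim.

If $\epsilon^2/p^a\to0$, choose $L$ with $Lp^a\to\infty$ and $L\epsilon^2\to0$. Then $r\to1/2$ in probability and $\theta^{2t}\to1$. Lemma 4 gives the second claim. ∎

**Proof of Example 2.** Write $\kappa=\epsilon^2/p$, and treat single vertices as cliques when $k=1$. Let $v$ lie in one of the outer $L$ cliques of a tooth. At least a third of all vertices are of this kind. Reveal all labels outside the tooth and all products within cliques. Number the tooth's cliques from the spine, so that matching $i$ enters clique $i$.

Consider the pairs $(x,y)$ for which exactly $m$ edges in the tooth's $2L$ matchings are flipped, all in a single matching $i\le L$. Since $2Lkp\le(\log\kappa)/(50\kappa)$, their total probability is
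$$\alpha\ge Lp^m(1-p)^{2Lk}\ge Lp^m/2.$$

Pair $y$ with the labeling $y'$ obtained by reversing cliques $i,\dots,2L$, and give the triple weight $P(x,y)$. Under $y'$ exactly $k-m=m-1$ of these edges are flipped, so $P(x,y')=\frac{1-p}pP(x,y)$. Each $(x,y')$ arises at most $L$ times, and it is never one of the original pairs. We obtain a pairing of width $t=2L(k+1)$ and slack
$$K=\frac{1-p}{pL}\ge\frac{100\kappa}{\log\kappa}\ge2\sqrt\kappa\ge2e^{22\epsilon^2t}.$$
By Lemma 4 the error at $v$ is at least $Lp^m/4$. ∎

**Proof of the lower bounds in Theorems 1 and 2.** For $k=1$, use the comb if $\epsilon^2/p\ge e^{200}$. Otherwise use the necklace, which is a cycle, and delete an edge to obtain a path. Deleting an edge cannot reduce the optimal error.

For $k\ge2$, the necklace gives (1) if $k$ is even or if $\epsilon^2\log(1/p)\le1$. In the remaining case $\epsilon^2/p\ge p^{-1/2}$. The comb then gives $cp^m\log(1/p)/\epsilon^2$, which is at least a constant times the third entry of (1). ∎

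### B.3 The structure of cuts

In this subsection $G$ is a $k$-edge-connected multigraph on $N\ge2$ vertices. Contraction deletes loops and keeps parallel edges. We write $|H|$ for the number of vertices of $H$. Fix $M\ge2$ and put
$$\eta=\frac1{10k},\qquad\beta=1-\eta,\qquad\varphi(t)=(m-1)(t-1)+\frac{t-t^\beta}2.$$

Call a vertex set $A$ *dense* if $2\le|A|\le M$ and $|E(A)|\ge\varphi(|A|)$. While the current graph has a dense set, choose an inclusion-minimal one, record the subgraph it induces, and contract it. Let $H_1,\dots,H_h$ be the recorded graphs and $H_*$ the final graph. We call all of these *pieces*.

The edge sets of the pieces partition $E$. Each contraction removes $|H_i|-1\ge|H_i|/2$ vertices, so the pieces have at most $2N$ vertices in total.

Write $\partial B$ for the boundary of a set $B$ within its piece. A nonempty connected set $B$ is *small* if it lies in some $H_i$ and $|B|\le|H_i|/2$, or if it is a proper subset of $H_*$ and $|B|\le M$.

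**Lemma 5 (Properties of the Pieces).**

1. *Each $H_i$ is $m$-edge-connected. The graph $H_*$ is $k$-edge-connected or a single vertex. It is a single vertex if $k\le2$ or $M\ge N$.*
2. *A vertex of a piece lies in at most $(C\min\{M,w^2\}^\eta)^w$ small sets $B$ of that piece with $|\partial B|=w$.*
3. *If $0<\lambda\le c$ and $M\le\lambda^{-5k}$, then for each vertex $u$ the sum $\sum_{B\ni u\text{ small}}\lambda^{|\partial B|}$ is at most $C\lambda^m$ in $H_i$ and at most $C\lambda^k$ in $H_*$.*

**Proof.** Split $H_i$ into parts of sizes $1\le t\le t'$. By minimality and $\varphi(1)=0$, the number of crossing edges is at least
$$\varphi(t+t')-\varphi(t)-\varphi(t')=m-1+\frac{t^\beta+t'^\beta-(t+t')^\beta}2\ge m-1+\frac{2-2^\beta}2\,t^\beta.$$
This exceeds $m-1$, so $H_i$ is $m$-edge-connected.

Contraction preserves $k$-edge-connectivity. If $k\le2$ then $\varphi(2)<1$, so any adjacent pair is dense. If $M\ge N$, a current graph on $t\ge2$ vertices is itself dense, since it has at least $(2m-1)t/2\ge\varphi(t)$ edges. This proves part 1.

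A small set of size $t$ in $H_*$ is not dense, so its boundary has size at least $(2m-1)t-2\varphi(t)\ge t^\beta$. Thus every small set, in any piece, satisfies $|\partial B|\ge c|B|^\beta$. Let $t$ be the largest size of a small set with $w$ boundary edges. Then $t\le\min\{M,Cw^2\}$ and $t/w\le Ct^\eta$.

Explore such a set from a given vertex. At each step examine the first unexamined edge leaving the discovered set, and record either "add its endpoint" or "boundary". There are fewer than $t$ records of the first kind and exactly $w$ of the second, and the record determines the set. The number of sets is at most $\binom{t+w}w\le(e(1+t/w))^w$. This proves part 2.

For part 3, there are at most $C$ sets with $w\le2k$, and they have $w\ge m$ in $H_i$ and $w\ge k$ in $H_*$. Since $M^\eta\le\lambda^{-1/2}$, the other sets contribute at most $\sum_{w>2k}(C\sqrt\lambda)^w\le C\lambda^k$. ∎

We count cuts one piece at a time, in the order $H_1,\dots,H_h,H_*$, using the following observation.

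> $(\ast)$ The restrictions of a cut of $G$ to the earlier pieces determine a coset of the cut space of the next piece, and its restriction to the next piece lies in that coset.

Indeed, suppose two cuts agree on the earlier pieces. Their difference $\delta(S)$ has no edge in those pieces, which are connected. So $S$ respects the earlier contractions, and $\delta(S)$ restricts to a cut of the next piece.

**Lemma 6 (Coset Sums).** *Let $0<\lambda\le c$ and $M\le(2\lambda)^{-5k}$. For any coset $\mathcal D$ of the cut space of a piece $H$,*
$$\sum_{d\in\mathcal D}\lambda^{|d|}\le\begin{cases}\exp(C|H|\lambda^m)&\text{if }H=H_i,\\ \exp\big(C|H|(\lambda^k+1/M)\big)&\text{if }H=H_*.\end{cases}$$

**Proof.** Let $\Omega$ contain each edge of $H$ independently with probability $\lambda$. Let $f(\Omega)$ be the number of components of $H-\Omega$, minus one. The number of members of $\mathcal D$ contained in $\Omega$ is $0$ or $2^{f(\Omega)}$. Hence the sum is at most $\mathbb E_\lambda2^f$.

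Let $\mathbb E'$ denote expectation under the law of $\Omega$ reweighted by $2^f$. Jensen's inequality gives $\mathbb E_\lambda2^f=1/\mathbb E'2^{-f}\le2^{\mathbb E'f}$. Adding an edge to $\Omega$ raises $f$ by $0$ or $1$. Under the reweighted law, each edge therefore belongs to $\Omega$ with probability at most $2\lambda$, given the status of all other edges. Stochastic domination yields $\mathbb E'f\le\mathbb E_{2\lambda}f$.

In $H_i$ at most one component is not small, so $f$ is at most the number of small sets $B$ with $\partial B\subseteq\Omega$. In $H_*$ the same bound holds after adding $|H_*|/M$. Now apply Lemma 5(3) with parameter $2\lambda$. ∎

Taking $M=\lambda^{-m}$ and multiplying over the pieces by $(\ast)$, we obtain
$$\sum_{d\text{ a cut of }G}\lambda^{|d|}\le\exp(CN\lambda^m)\qquad(0<\lambda\le c).\tag{2}$$

**Proof of Proposition 1.** For a given $M$, define a link to be $\partial B$ for a small set $B$ in one of $H_1,\dots,H_h$. Fix a member of minimum size in every coset of the cut space of each $H_i$.

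Let $d$ be a cut of $G$. Let $d_i$ be its restriction to $H_i$, and let $d_i^0$ be the chosen member of the coset of $d_i$. Write $d_i\triangle d_i^0=\partial A_i$ with $|A_i|\le|H_i|/2$, breaking ties by a fixed rule. Then
$$|d_i^0|\le|d_i|,\qquad|\partial A_i|\le2|d_i|.\tag{3}$$

The components of $A_i$ are small, and their boundaries partition $\partial A_i$. Call a component *anchored* if its boundary meets $d_i^0$, and *free* otherwise. An anchored component contains an endpoint of an edge of $d_i^0$. The boundary of a free component is a link contained in $d$. So if $j(d)$ is the total number of free components, then $d$ contains $j(d)$ pairwise disjoint links.

*The family $\mathcal L_1$.* Take $M=N$, so that $H_*$ has no edges, and keep the links of size at most $b_0$. By Lemma 5 there are at most $CN$ of them. Each has at least $m$ edges, so it is corrupted with probability at most $2^{b_0}p^a$. This gives property 1.

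We now count the cuts with $|d|\le b_0$ and $j(d)\le1$. There are at most $CN$ choices for the free component, including none. After this choice, determine $d_1,d_2,\dots$ in order. By $(\ast)$, the set $d_i^0$ is known at step $i$.

If $d_i^0$ is empty, there are no anchored components and $d_i$ is determined. By (3), $d_i^0$ is nonempty at no more than $b_0$ steps. At such a step each anchored component has at most $2b_0$ boundary edges and contains one of at most $2b_0$ known vertices. By Lemma 5(2) this leaves at most $C$ choices. There are thus at most $CN$ such cuts, which is property 2.

*The family $\mathcal L_2$.* Take $M=p^{-a}$ and keep all links. Then $M^\eta\le p^{-1/10}$. A link of size $w\ge m$ is corrupted with probability at most $2^wp^{\lceil w/2\rceil}$. By Lemma 5(2), the expected number of corrupted links is at most
$$2N\Big(Cp^a+\sum_{w>4k}(Cp^{2/5})^w\Big)\le CNp^a.$$
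This gives property 1.

Set $\gamma=p^{1/5}$ and $\lambda=\gamma^2/e^2$. Lemma 5(3) gives $\sum_{B\ni u}\gamma^{|\partial B|}\le1$ for every vertex $u$ of $H_i$. By (3), $\lambda^{|d_i|}\le e^{-2|d_i^0|}\gamma^{|\partial A_i|}$. Let $j_i$ count the free components of $A_i$. Summing over one coset, with $B$ ranging over the small sets of $H_i$, gives
$$\sum_{d_i}\lambda^{|d_i|}p^{aj_i}\le e^{-2|d_i^0|}\prod_{B:\,\partial B\cap d_i^0\ne\emptyset}\big(1+\gamma^{|\partial B|}\big)\prod_B\big(1+p^a\gamma^{|\partial B|}\big)\le e^{p^a|H_i|}.$$
In the last step the first product is at most $e^{2|d_i^0|}$, because each of its sets contains one of at most $2|d_i^0|$ endpoints.

If $k=2$, then $H_*$ has no edges. If $k\ge3$, then $2k/5\ge a$, so $\lambda^k\le p^a$ and Lemma 6 bounds each coset sum in $H_*$ by $e^{CNp^a}$. Multiplying over the pieces gives
$$\sum_d\lambda^{|d|}p^{aj(d)}\le e^{CNp^a}.$$
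Hence at most $\lambda^{-b}p^{-b/20}e^{CNp^a}$ cuts of size $b$ have $j(d)<b/(20a)$. This is property 3. ∎

### B.4 Analysis of the posterior sample

We return to the graph $G$ of Model 1. For a container $U$, let $G_U$ be obtained by identifying all vertices outside $U$, with $G_V=G$. This multigraph is $k$-edge-connected and has $N\le2|U|$ vertices. For $S\subseteq U$, the edge set $\delta(S)$ is a cut of $G_U$, and each cut arises from at most two sets $S$.

**Proof of Proposition 2.** Let $n_b(U)$ count the sets $S\subseteq U$ with $|\delta(S)|\le b$. Lemma 3 gives
$$\sum_{S\in\mathcal S_b}e^{-\rho|S|}\le\sum_U\psi(U)\,n_b(U)\le16^b\max_U n_b(U)\,e^{-\rho|U|/2}.$$
Apply (2) to $G_U$ with $\lambda=c\rho^{1/m}$. For small enough $c$ this gives $n_b(U)\le2\lambda^{-b}e^{\rho|U|/2}$, which proves the first claim.

For odd $k$, the cuts of size $k$ in a $k$-edge-connected multigraph on $N$ vertices do not cross, and there are at most $2N$ of them (Bixby, 1974). So $n_k(U)\le C|U|$, which proves the second claim. ∎

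**Proof of the upper bound in Theorem 2.** We treat the two nontrivial entries of (1) separately.

**The third entry.** We may assume that $p^m/\epsilon^4$ is below a small constant. Fix $v$ and sum Lemma 2 over the possible values of $S_v$. The set $V$ contributes at most $\theta^n$, which tends to zero. By Proposition 2 with $\rho=\epsilon^2$, the sets with at least $2m$ boundary edges contribute at most
$$\sum_{b\ge2m}\big(C\sqrt p\,\epsilon^{-2/m}\big)^b\le Cp^m/\epsilon^4.$$

The only remaining case is $k$ odd and $|\delta(S)|=k$. Here $\Pr(S_v=S)\le\min\{2^kp^m,\theta^{|S|}\}$. Take the geometric mean of these two bounds with weight $1/\log(1/p)$ on the second. This gives
$$\Pr(S_v=S)\le Cp^me^{-\rho|S|},\qquad\rho=\epsilon^2/\log(1/p).$$
By Proposition 2 these sets contribute at most $Cp^m\log(1/p)/\epsilon^2$.

**The second entry.** Put $\kappa=\epsilon^2/p^a$. We must show that $\mathbb E|W|\le Cn/\kappa+o(n)$, and we may assume that $\kappa$ exceeds a large constant. Let $\ell=\sqrt\kappa/\epsilon^2$, so that $\ell p^a=\kappa^{-1/2}$. We divide the components $S$ of $W$ into three classes.

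*Class 1: $|S|>\ell|\delta(S)|$.* Let $W_1$ be the union of these components, so that $|\delta(W_1)|\le|W_1|/\ell$. Split the order of Lemma 1 into blocks of $s=\lfloor\ell/4\rfloor\ge\ell/8$ vertices, with fewer than $s$ left over. The set $W_1$ splits at most $2|W_1|/\ell$ blocks, and these hold at most $|W_1|/2$ vertices.

On a block contained in $W$, one of the sums $\sum Y_uZ_u$ and $\sum Y'_uZ_u$ is nonpositive. By exchangeability and Hoeffding's inequality, a given block is contained in $W$ with probability at most $2e^{-2\epsilon^2s}$. Therefore
$$\mathbb E|W_1|\le2s+4ne^{-\sqrt\kappa/4}\le2s+Cn/\kappa.$$

For the other two classes we fix $v$ and show that $S_v$ belongs to them with probability at most $C/\kappa$. Recall from Section 3.2 that every link inside $\delta(S_v)$ is corrupted by $F$ or $F'$. For each of these noise patterns, disjoint links are corrupted independently.

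*Class 2: $b=|\delta(S)|>b_0$ and $|S|\le b\ell$.* Fix $b$ and apply Lemma 3 with $\rho=1/\ell$. The probability in question is at most
$$e^b\sum_U\psi(U)\Pr\big(S_v\subseteq U,\ |\delta(S_v)|=b\big).$$

Apply Proposition 1 to $G_U$, using the family $\mathcal L_2$. Either $\delta(S_v)$ is one of the exceptional cuts in property 3, or one of $F,F'$ corrupts at least $j=\lceil b/(40a)\rceil$ disjoint links. By Lemma 2 and property 1,
$$\Pr\big(S_v\subseteq U,\ |\delta(S_v)|=b\big)\le2(2e^2p^{1/20})^be^{C|U|p^a}+\frac{2(C|U|p^a)^j}{j!}.$$

We have $|U|p^a=\kappa^{-1/2}\rho|U|$ and $p\le\kappa^{-1/a}$. Also $(\rho|U|/2)^j/j!\le e^{\rho|U|/2}$. For large $\kappa$ the right side is thus at most $(C\kappa^{-1/(80a)})^be^{\rho|U|/2}$. The second inequality of Lemma 3 now bounds the whole class by
$$\sum_{b>80a}\big(C\kappa^{-1/(80a)}\big)^b\le C/\kappa.$$

*Class 3: $k\le|\delta(S)|\le b_0$ and $|S|\le\ell|\delta(S)|$.* Define the *scale* of $S$ as the least $i\ge0$ with $|S|\le2^i/\epsilon^2$. Only scales with $2^i\le2b_0\sqrt\kappa$ occur.

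Fix $i$, put $\tau=2^i/\epsilon^2$, and apply Lemma 3 with $b=b_0$ and $\rho=1/\tau$. The probability that $S_v$ is in this class at scale $i$ is at most $e\sum_U\psi(U)\Pr(\mathcal E_U)$, where $\mathcal E_U$ is the event that this happens with $S_v\subseteq U$. Apply Proposition 1 to $G_U$, using $\mathcal L_1$. On $\mathcal E_U$ one of three cases occurs.

(i) *The cut $\delta(S_v)$ is exceptional in property 2.* There are at most $C|U|$ possible sets. Since $k/2\ge a$, Lemma 2 bounds the probability of each by $Cp^ae^{-2^i}$.

(ii) *One of $F,F'$ corrupts two disjoint links.* This has probability at most $C(|U|p^a)^2$.

(iii) *Each of $F,F'$ corrupts a link.* This event and $\mathcal E_U$ are symmetric in $Y$ and $Y'$, and $Y'=-Y$ on $S_v$. At the cost of a factor of two, we may therefore also require $\sum_{u\in S_v}\xi_u\le0$, where $\xi_u=Y_uZ_u$. The $\xi_u$ are independent signs of mean $2\epsilon$, and they are independent of $F$. So this case has probability at most $C|U|p^a\Pr(\mathcal B)$. Here $\mathcal B$ is the event that some $S\subseteq U$ of scale $i$ with $|\delta(S)|\le b_0$ has $\sum_{u\in S}\xi_u\le0$.

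To bound $\Pr(\mathcal B)$ for $i\ge1$, order the connected set $U$ by Lemma 1. Such an $S$ is a union of at most $b_0+1$ intervals, and $\sum_{u\in S}(\xi_u-2\epsilon)\le-\epsilon\tau$. Some partial sum of the centered variables must then have absolute value at least $\epsilon\tau/(2b_0+2)$. Doob's maximal inequality with fourth moments gives
$$\Pr(\mathcal B)\le\frac{C|U|^2}{(\epsilon\tau)^4}\le C(1+|U|/\tau)^2\,4^{-i}.$$
The final bound also holds trivially for $i=0$.

Since $\tau p^a=2^i/\kappa$, the three cases together give
$$\Pr(\mathcal E_U)\le C(1+|U|/\tau)^3\Big(\frac{2^{-i}}\kappa+\frac{4^i}{\kappa^2}\Big).$$
By Lemma 3, $\sum_U\psi(U)(1+|U|/\tau)^3\le C$. Summing over the scales with $2^i\le2b_0\sqrt\kappa$ gives $C/\kappa$.

Adding the three classes yields $\mathbb E|W|\le Cn/\kappa+2s$. Since $s$ does not depend on $n$, this proves $R_k\le Cp^a/\epsilon^2$. ∎

**Proof of Corollary 1.** If $\epsilon^2/p^a\to\infty$, the upper bounds in Theorems 1 and 2 tend to zero. Since $m\le2a$, Example 1 gives $R_k\ge c\min\{1,p^a/\epsilon^2\}^2$, which proves the converse. The limit $1/2$ follows from the second claim of Example 1, because random guessing has error $1/2$. ∎
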